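# Replicable Hill-Climbing with Nearly Optimal Sample Size in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hill-climber that estimates utilities by sampling may take a different path on every new sample. We ask how many samples make it *replicable*, so that two runs with the same random seed and independent samples agree with probability $1-\rho$. Assume utilities in $[0,1]$ and neighborhoods of bounded size. For each fixed $\gamma>0$, we give an algorithm that replicates an entire improving path to an $\epsilon$-local optimum from $\tilde O(\epsilon^{-3-\gamma}\rho^{-2})$ samples, in expected polynomial time with unit-cost real arithmetic. Standard methods use either order $\epsilon^{-4}$ samples or exponential time. For sample sizes fixed in advance, the exponent 3 cannot be lowered by any algorithm that returns an improving path. Nor can it be lowered by a black-box algorithm that returns only the optimum and examines polynomially many elements. Our main tool is a correlated sampler for any distribution on strings of length $K$ that is given by its next-symbol probabilities. It runs in expected polynomial time, and its outputs on two distributions differ with probability $O(K^\gamma)$ times their Hellinger distance.

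## 1 Introduction

A learner can often improve a classifier or a problem solver through a series of small modifications, keeping those that raise its expected utility. As this utility depends on an unknown distribution, it must be estimated. Cohen, Greiner and Schuurmans [CGS94] asked how much of hill-climbing survives this estimation. Their PALO algorithm retains two properties with high probability: each step is a real improvement, and the element returned is nearly a local optimum.

Exact hill-climbing has a third property, which PALO loses. Its path is determined by the utility function, so anyone who repeats the search obtains the same result. The statistical form of this property is *replicability* [ILPS22]: once the random seed is fixed, the output should rarely depend on the sample.

There are two standard ways to restore it, and both are expensive. The first treats each decision separately. A decision with accuracy $\epsilon$ and disagreement probability $\rho'$ takes about $\epsilon^{-2}\rho'^{-2}$ samples [ILPS22]. A climb can involve $1/\epsilon$ decisions, so we need $\rho'\approx\rho\epsilon$, and hence $\epsilon^{-4}\rho^{-2}$ samples. The second defines a distribution over complete paths and draws from it by *correlated sampling* [Bro97, KT02, Hol07], following [BGH+23]. This saves a factor of $1/\epsilon$ in samples, but takes time exponential in $1/\epsilon$. The same conflict arises for decisions that do not depend on one another, where [HIK+24] relate it to the lack of efficient versions of the rounding scheme of [KORW08].

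This paper shows that almost all of the saving is available in expected polynomial time. For bounded utilities and neighborhoods, our algorithm RPALO replicates its whole path from $\tilde O(\epsilon^{-3-\gamma}\rho^{-2})$ samples, for any fixed $\gamma>0$. We also prove that this task requires $\Omega(\epsilon^{-3}\rho^{-2})$ samples. The algorithm rests on a new correlated sampler for sequential random processes. To our knowledge, its guarantee was not previously available in polynomial time even for independent coin flips.

Section 2 defines the task. Section 3 gives the algorithm, states the upper and lower bounds, and derives consequences for statistical queries and for rounding. The theorems are proved in the appendices.

## 2 Framework

We use the setting of [CGS94], with utilities scaled to $[0,1]$. An *instance* consists of a set of performance elements, an initial element $\mathrm{PE}_1$, a list of at most $b$ neighbors for each element, a scoring function $c(\mathrm{PE},q)\in[0,1]$, and an unknown distribution over problems $q$. Write $C(\mathrm{PE})=E[c(\mathrm{PE},q)]$.

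An element is an *$\epsilon$-local optimum* if no neighbor has a value of $C$ more than $\epsilon$ above its own. A *climb* is a sequence $\mathrm{PE}_1,\dots,\mathrm{PE}_m$ in which each element is a neighbor of the one before. It is *successful* if $C$ increases strictly along it and $\mathrm{PE}_m$ is an $\epsilon$-local optimum.

An algorithm receives a random seed and $n$ independent sample problems, where $n$ is fixed in advance. It is *$\rho$-replicable* if, on every instance, two runs with the same seed and independent samples return the same output with probability at least $1-\rho$. This probability is over the seed and both samples.

To *examine* an element is to obtain its neighbor list and its scores on the $n$ samples. A *black-box* algorithm learns about the instance only in this way. It may examine only $\mathrm{PE}_1$ and neighbors of elements already examined, and it returns only examined elements. Running times charge one step for an exact real operation (including elementary functions), for reading a uniform real from the seed, for listing a neighbor, and for evaluating $c$.

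Finally, a *source* of length $K$ over a finite alphabet $\Sigma$ gives a distribution $p(\cdot\mid x)$ on $\Sigma$ for each string $x$ shorter than $K$. Drawing one symbol after another produces a distribution $P$ on $\Sigma^K$. We regard $\sqrt P$ as a unit vector indexed by $\Sigma^K$. The *Hellinger distance* between $P$ and $P'$ is the Euclidean distance $\|\sqrt P-\sqrt{P'}\|$.

## 3 The RPALO Algorithm

RPALO describes a randomized hill-climber as a source, and then draws one climb from that source in a way that is insensitive to estimation error. Subsection 3.1 gives the code, the theorems and the idea of the proof. Subsection 3.2 covers consequences and limitations.

### 3.1 RPALO's Behavior and Code

Let $\Sigma=\{0,1,\dots,b\}$, where $0$ means "stop" and $i\ge1$ means "move to the $i$-th neighbor". Each utility function $U$ defines a source $p_U$. If the prefix $x$ contains no $0$ and leads from $\mathrm{PE}_1$ to an element $v$ with neighbors $v_1,v_2,\dots$, then

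$$p_U(0\mid x)\ \propto\ e^{\beta(U(v)+\epsilon/2)},\qquad p_U(i\mid x)\ \propto\ e^{\beta U(v_i)}. \tag{1}$$

Symbols that name no neighbor have probability zero. After any other prefix, the next symbol is $0$. Each step is an instance of the exponential mechanism [MT07].

---

**Algorithm RPALO**$(\mathrm{PE}_1,\epsilon,\delta,\rho,\ell)$

1. Let $K=2^h$ be the least power of two with $K\ge4/\epsilon$. Set
$$\kappa=\Big(1+\frac{49}{\ell^2}\Big)^{h+1},\qquad \beta=\frac4\epsilon\ln\frac{2K(b+1)}{\delta},\qquad n=\Big\lceil\frac{8\kappa K\beta^2}{\rho^2}\Big\rceil .$$
2. Take $n$ samples. Let $\hat C(\mathrm{PE})$, computed on demand, be the average score of $\mathrm{PE}$ on them.
3. Return the climb spelled by COUPLE$(p_{\hat C})$.

Figure 1: Code for RPALO

---

The parameter $\ell\ge1$ trades time against samples. The subroutine COUPLE uses the constants

$$s_0=\ell^{-2},\qquad Z=e^{-5s_0/3},\qquad B=11\,\ell e^{\ell},$$

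and two continuous functions on $(0,\infty]$. The function $\chi$ equals $0$ up to $s_0$, rises linearly to $1$ at $2s_0$, and then stays at $1$. The function $g$ is

$$g(s)=\sqrt{\frac{2}{\ell Zs}}\ \sin\Big(\frac\pi\ell\ln\frac{s_0}{s}\Big)\quad\text{for } s_0e^{-\ell}\le s\le s_0, \tag{2}$$

and zero elsewhere.

---

**COUPLE**$(p)$, for a source of length $2^h$

- Repeat $(Y,W)\leftarrow$ DRAW$(h,\text{empty string})$, with a new uniform $V\in(0,1)$ each time, until $BV<W$. Return $Y$.

**DRAW**$(i,x)$

- Let $M=|\Sigma|$ if $i=0$, and $M=B^2$ otherwise.
- Let $T_1,\dots,T_r$ be the points of a rate-one Poisson process on $(0,2s_0M)$.
- For each $j$, let $(Y_j,W_j)\leftarrow$ RAW$(i,x)$ and $s_j\leftarrow T_j/W_j$, which is $\infty$ if $W_j=0$.
- For each $j$, let $\alpha_j\leftarrow g(s_j)\prod_{j'\ne j}\chi(s_{j'})$. At most one of these is positive.
- If some $\alpha_j>0$, return $(Y_j,\alpha_j^2)$. Otherwise return any string with weight $0$.

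**RAW**$(i,x)$

- If $i=0$, pick $Y\in\Sigma$ uniformly and return $(Y,\ |\Sigma|\,p(Y\mid x))$.
- Otherwise let $(Y,W)\leftarrow$ DRAW$(i-1,x)$. If $W=0$, return any string with weight $0$.
- Let $(Y',W')\leftarrow$ DRAW$(i-1,xY)$, and return $(YY',WW')$.

Figure 2: Code for COUPLE. Each call reads its own part of the seed, determined only by its position in the recursion tree.

---

**Theorem 1** *Let $\epsilon,\delta,\rho\in(0,1)$ and $\ell\ge1$. On instances with scores in $[0,1]$ and at most $b$ neighbors per element,* RPALO *uses*

$$n=O\Big(\Big(\frac{16}{\epsilon}\Big)^{71/\ell^2}\,\frac{1}{\epsilon^3\rho^2}\,\ln^2\frac{2b}{\epsilon\delta}\Big)$$

*samples, and*

1. *it returns a successful climb with probability at least $1-\delta$;*
2. *it is $\rho$-replicable; and*
3. *it is black-box, examines at most $b^2(2/\epsilon)^{O(\ell)}$ elements in expectation, and takes expected time at most $nb^2(2/\epsilon)^{O(\ell)}$.*

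For fixed $\gamma\in(0,1]$, the choice $\ell=\sqrt{71/\gamma}$ gives $\tilde O(\epsilon^{-3-\gamma}\rho^{-2})$ samples in expected polynomial time. The choice $\ell=9\sqrt{\ln(16/\epsilon)}$ gives $\tilde O(\epsilon^{-3}\rho^{-2})$ samples, with $b^2\exp(O(\ln^{3/2}(2/\epsilon)))$ expected examinations.

Replicability comes from the next theorem, which holds for all sources.

**Theorem 2** *Let $K=2^h\ge2$, $\ell\ge1$, and $\kappa=(1+49/\ell^2)^{h+1}\le(2K)^{71/\ell^2}$. For every source $p$ of length $K$, the output of* COUPLE$(p)$ *has distribution exactly $P$. Its expected running time is at most $|\Sigma|K^{O(\ell)}$, counting each look-up of a value $p(y\mid x)$ as one step. For any two fixed sources and a shared seed,*

$$\Pr[\mathrm{COUPLE}(p)\ne\mathrm{COUPLE}(p')]\ \le\ 3\sqrt\kappa\ \big\|\sqrt P-\sqrt{P'}\big\| .$$

For comparison, take $K$ fair coins and shift each bias by a small $\eta$. Coupling the symbols one at a time, as is done for language models [DMS24], fails with probability of order $K\eta$. The Hellinger distance is only of order $\sqrt K\eta$.

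**Theorem 3** *Let $\rho\le1/16$, $\delta\le1/32$ and $\epsilon\le1/24$. Consider a $\rho$-replicable algorithm that uses $n$ samples on instances with $b=3$.*

1. *If on every instance it returns a successful climb with probability at least $1-\delta$, then $n\ge2^{-20}\epsilon^{-3}\rho^{-2}$, whatever its running time.*
2. *Suppose instead that it is black-box, and that on every instance it returns an $\epsilon$-local optimum with probability at least $1-\delta$ and examines at most $N$ elements in expectation. If $L=\log_2N+15\le1/(6\epsilon)$, then $n\ge2^{-16}L^{-4}\epsilon^{-3}\rho^{-2}$.*

Here is the idea behind Theorem 2. Each subroutine returns a string together with an importance weight. As the source moves, the string may change, but only at moments when its weight is zero. We measure instability by the mean squared speed of the square root of the weight. When two blocks are concatenated, these squared speeds add, which is why $\sqrt K$ appears in place of $K$.

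Unfortunately, concatenation also multiplies the weights, so using it alone would make the final rejection step exponentially slow. DRAW therefore reduces the maximum weight from $B^2$ back to $B$ after each doubling. This multiplies the squared speed by

$$4\,\frac{\int(sg')^2}{\int g^2}+4\int(s\chi')^2 .$$

Hardy's inequality says that the first term is at least $1$, and the function in Equation 2 nearly attains that bound. The whole factor is at most $1+49/\ell^2$, and it is paid only $h+1$ times.

Several ingredients are borrowed. Dividing Poisson arrival times by weights is the device of [LE18]. Combining a squared-sine density with Hellinger distance and correlated sampling comes from [Raz08, KORW08]. A different recursion appears in [NR23], which constructs convex lattice tiles with nearly optimal surface area. What we add is the almost lossless weight reduction and its use at every scale.

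### 3.2 Notes and Extensions to RPALO

**Note#1.** A run of PALO that makes $1/\epsilon$ steps already draws more than $\epsilon^{-3}$ samples. For constant $\rho$, replicating the whole climb therefore costs only a factor $\tilde O(\epsilon^{-\gamma})$ more. Here agreement is exact. A different notion, under which the outputs of a convex optimizer need only be close, is studied in [AJJ+22].

**Note#2.** Part 2 of Theorem 3 needs its limit on $N$. To see this, let $\beta=(4/\epsilon)\ln(4b/\rho)$, and give each climb $x$ with $|x|\le K$ steps a probability proportional to

$$\exp\big(\beta\,[\,U(\text{end of }x)-\epsilon|x|/2\,]\big).$$

Take $U=C$. Each climb with $|x|<K$ that does not end at an $\epsilon$-local optimum has its own one-step extension that is at least $e^{\beta\epsilon/2}$ times as likely. So these climbs have total probability at most $\rho/4$. Each climb with $|x|=K$ is at most $e^{-\beta\epsilon K/4}$ times as likely as the empty one, so these also total at most $\rho/4$.

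Replacing $C$ by $\hat C$ gives expected KL divergence at most $\beta^2/(8n)$, by Equation 6 below. Classical correlated sampling fails with probability at most twice the total variation distance [Hol07]. By Pinsker's inequality, this is at most $\rho/2$ on average once $n\ge\beta^2/\rho^2$. Returning the end of the sampled climb is then $\rho$-replicable, and is correct with probability at least $1-\rho$.

So, for $b=3$ and $\rho=\delta=1/32$, a replicable local optimum can be found from $O(\epsilon^{-2})$ samples with exponentially many examinations, but needs $\epsilon^{-3+o(1)}$ samples with polynomially many. [Tal24] proves trade-offs of a similar kind for private selection.

**Note#3.** The method applies to any procedure that makes $k$ adaptive *statistical queries*, each asking for the mean of a $[0,1]$-valued function to within $\tau<1$. We assume the procedure can be rerun on any sequence of answers, and we include its coins in the seed.

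Let $\Sigma=\{0,\tau,\dots,\lceil1/\tau\rceil\tau\}$ and $\beta=(2/\tau)\ln(2k|\Sigma|/\rho)$. Define a source, padded to a length that is a power of two, whose next symbol is the answer $y$ to the current query. It is drawn with probability proportional to $e^{-\beta|y-\mu|}$, where $\mu$ is the mean of that query. With true means, all answers are within $\tau$ except with probability $\rho/2$.

An error $\zeta$ in $\mu$ moves each exponent by at most $\beta|\zeta|$. By Hoeffding's lemma, it contributes at most $\beta^2\zeta^2/2$ to the KL divergence. Empirical means have $E\zeta^2\le1/(4n)$, so the argument for Part 2 in Appendix B applies with $n=\lceil8\kappa k\beta^2/\rho^2\rceil$. We obtain a $\rho$-replicable simulation, accurate with probability $1-\rho$, from

$$\tilde O(k^{1+\gamma}\tau^{-2}\rho^{-2})$$

samples and polynomially many reruns in expectation. Answering the queries separately [ILPS22] costs at least a factor $k^2$. The special case of $k$ fixed queries is replicable mean estimation in the maximum norm, for which [HIK+24] obtain nearly linear dependence on $k$ with exponential computation.

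**Note#4.** Theorem 2 also yields a rounding scheme. Given $x\in\Re^K$, choose independent parities, the $j$-th being odd with probability $\sin^2(\pi x_j/2)$. Draw them with COUPLE, and let $R(x)_j$ be the integer of the chosen parity nearest to $x_j$. Then $\|R(x)-x\|_\infty<1$. Squared Hellinger distance is subadditive over independent coordinates, so

$$\Pr[R(x)\ne R(x')]\ \le\ \tfrac{3\pi}{2}\sqrt\kappa\ \|x-x'\|_2 .$$

The coefficient is $O(K^\gamma)$ in expected polynomial time, and constant in expected time $\exp(O(\ln^{3/2}K))$. The scheme of [KORW08] has a constant coefficient but takes exponential time, while a randomly shifted grid has coefficient $\sqrt K$.

**Note#5.** Unlike PALO, our algorithm is not an anytime algorithm, since it explores many continuations before committing to its first step. For the same reason, Note 3 does not apply to an outside analyst who must be answered online. The degree of the polynomial is $O(1/\sqrt\gamma)$, with a large constant. We do not know whether $\kappa$ can be made polylogarithmic in polynomial time.

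## 4 Conclusion

**Applications:** RPALO applies to the searches that motivated PALO, such as splitting nodes of a decision tree or reordering clauses, whenever scores and neighborhood sizes are bounded. COUPLE needs only next-symbol probabilities, so it also applies to finite Markov chains and autoregressive models.

**Contributions:** We have shown that $3$ is the limiting exponent of $1/\epsilon$ in the sample size of replicable black-box hill-climbing in expected polynomial time. The upper bound comes from a correlated sampler that avoids both the accumulated error of step-by-step coupling and the exponential cost of coupling complete paths.

## A Proof of Theorem 2

A *weighted sampler* maps a source and a seed to a string $Y$ and a bounded weight $W\ge0$. We represent its output by the vector $a=\sqrt W\,e_Y$, where $e_Y$ is the basis vector of $Y$. A *path of sources* is a family $p_t$, $t\in[0,1]$, in which every $\sqrt{p_t(y\mid x)}$ is Lipschitz in $t$. Dots denote derivatives in $t$ with the seed held fixed.

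Call a weighted sampler *$\lambda$-smooth* if

- (i) $E[a_y^2]=P(y)$ for every source and every string $y$; and
- (ii) along every path of sources, $a$ is almost surely Lipschitz in $t$, and $E\|\dot a\|^2\le\lambda\,\|\tfrac{d}{dt}\sqrt{P_t}\|^2$ for almost every $t$.

For such a sampler $E\|a\|^2=1$ at all times, and $\langle a,\dot a\rangle$ is integrable jointly in $t$ and the seed. Fubini's theorem therefore gives

$$E\langle a,\dot a\rangle=0\quad\text{for almost every }t. \tag{3}$$

We view RAW$(i,x)$ and DRAW$(i,x)$ as weighted samplers applied to the source of length $2^i$ that continues the prefix $x$. RAW$(0,\cdot)$ is $1$-smooth, since its output is $\sqrt{|\Sigma|\,p(Y\mid x)}\,e_Y$ with $Y$ uniform.

Since $s_0\le1$, we have $g^2\le2\ell e^\ell/Z\le B$. So DRAW returns weights at most $B$, and RAW returns weights at most the value $M$ used in Figure 2.

**Lemma 1** *If* DRAW$(i-1,\cdot)$ *is $\lambda$-smooth, then so is* RAW$(i,\cdot)$.

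**Proof:** Let $a$ be the output of the first call. Let $a^y$ be the output that the second call would give if the first returned $y$. The two calls use independent seeds. The output $\tilde a$ of RAW has coordinates $\tilde a_{yy'}=a_y\,a^y_{y'}$. This gives (i) and the Lipschitz property.

Write $P^{(1)}$ for the distribution of the first half, and $P^y$ for that of the second half given $y$. Then

$$E\|\dot{\tilde a}\|^2=\sum_y\Big(E[\dot a_y^2]\,E\|a^y\|^2+2E[a_y\dot a_y]\,E\langle a^y,\dot a^y\rangle+E[a_y^2]\,E\|\dot a^y\|^2\Big).$$

The middle term vanishes by Equation 3, leaving

$$E\|\dot{\tilde a}\|^2=E\|\dot a\|^2+\sum_yP^{(1)}(y)\,E\|\dot a^y\|^2 .$$

The same expansion, applied to the unit vectors $\sqrt{P^{(1)}}$ and $\sqrt{P^y}$, gives

$$\Big\|\tfrac d{dt}\sqrt P\Big\|^2=\Big\|\tfrac d{dt}\sqrt{P^{(1)}}\Big\|^2+\sum_yP^{(1)}(y)\Big\|\tfrac d{dt}\sqrt{P^y}\Big\|^2 .$$

Comparing the two identities term by term proves (ii). $\Box$

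**Lemma 2** *If* RAW$(i,\cdot)$ *is $\lambda$-smooth, then* DRAW$(i,\cdot)$ *is $(1+49/\ell^2)\lambda$-smooth.*

**Proof:** Let $a$ denote the output of RAW, and let $\tilde a=\sum_j\alpha_je_{Y_j}$ be that of DRAW. A positive $\alpha_j$ requires $s_j<s_0$ and $s_{j'}>s_0$ for all $j'\ne j$. So at most one term is nonzero.

*Integrals.* Direct integration, with the substitution $s=s_0e^{-y}$ for $g$, gives $\exp(-\int(1-\chi^2))=Z$ and

$$Z\!\int g^2=1,\qquad Z\!\int(sg')^2=\frac14+\frac{\pi^2}{\ell^2},\qquad \int(s\chi')^2=\frac{7}{3\ell^2}. \tag{4}$$

For a rate-one Poisson process $\{s_j\}$ on $(0,2s_0)$ and functions $f_1,f_2\ge0$, the Mecke formula [LP17] gives

$$\begin{aligned}
E\sum_jf_1(s_j)\prod_{j'\ne j}\chi(s_{j'})^2&=Z\!\int\! f_1,\\
E\sum_{j\ne j'}f_1(s_j)f_2(s_{j'})\prod_{j''\ne j,j'}\chi(s_{j''})^2&=Z\!\int\! f_1\!\int\! f_2 .
\end{aligned}\tag{5}$$

Both identities also follow by conditioning on the number of points.

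*Property (i).* Let $\mu$ be the distribution of the seed $\sigma$ of one call to RAW. The pairs $(T_j,\sigma_j)$ form a Poisson process with intensity $dT\,\mu(d\sigma)$. Substitute $T=sW(\sigma)$. As $W\le M$, the pairs $(s_j,\sigma_j)$ with $s_j<2s_0$ form a Poisson process with intensity $ds\,\nu(d\sigma)$, where $\nu=W\mu$. The other candidates have $g=0$ and $\chi=1$, so they have no effect.

By (i) for RAW, $\nu$ is a probability measure under which $Y$ has distribution $P$. Thus the relevant $s_j$ form a rate-one process on $(0,2s_0)$ and, given these, their seeds are independent draws from $\nu$. Equations 4 and 5 now give $E[\tilde a_y^2]=P(y)\,Z\int g^2=P(y)$.

*Property (ii).* For fixed $T>0$, the maps

$$a\mapsto g(T/\|a\|^2)\,a/\|a\|\qquad\text{and}\qquad a\mapsto\chi(T/\|a\|^2)$$

are constant near $a=0$, bounded and Lipschitz. The vector $\tilde a$ is a finite sum of products of such maps, so it is almost surely Lipschitz in $t$.

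Fix a $t$ at which $a$ is almost surely differentiable and at which (ii) and Equation 3 hold for RAW. Almost every $t$ qualifies. Where $W>0$, put $u=\dot W/W$. Since $\dot W=2\langle a,\dot a\rangle$,

$$E_\nu[u]=2E\langle a,\dot a\rangle=0,\qquad I:=E_\nu[u^2]\le4E\|\dot a\|^2 .$$

Almost surely no $s_j$ lies at a corner of $g$ or $\chi$. Candidates with $s_j>2s_0$ have no effect near $t$. The others keep their strings near $t$ and satisfy $\dot s_j=-s_ju_j$. Hence

$$-\dot\alpha_j=u_j\,s_jg'(s_j)\prod_{j'\ne j}\chi(s_{j'})\ +\ g(s_j)\sum_{j'\ne j}u_{j'}\,s_{j'}\chi'(s_{j'})\prod_{j''\ne j,j'}\chi(s_{j''}).$$

Each $\alpha_j$ is nonnegative, so $\dot\alpha_j=0$ whenever $\alpha_j=0$. At most one $\dot\alpha_j$ is therefore nonzero, and $\|\dot{\tilde a}\|^2=\sum_j\dot\alpha_j^2$.

Given the $s_j$, the $u_j$ are independent with mean $0$ and variance $I$. So all cross terms in $\dot\alpha_j^2$ have mean zero. Equations 5 and 4 then yield

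$$E\|\dot{\tilde a}\|^2=I\Big(Z\!\int(sg')^2+Z\!\int g^2\!\int(s\chi')^2\Big)\le\Big(1+\frac{4\pi^2+28/3}{\ell^2}\Big)E\|\dot a\|^2 .$$

Finally, $4\pi^2+28/3<49$. $\Box$

**Proof of the theorem:** By the two lemmas and induction, DRAW$(h,\cdot)$ is $\kappa$-smooth. By (i), each trial of COUPLE accepts the string $y$ with probability $P(y)/B$. So the output has distribution $P$, and the expected number of trials is $B$.

*Running time.* A call to DRAW$(0,\cdot)$ makes at most $2|\Sigma|$ look-ups in expectation. For $i\ge1$, a call to DRAW$(i,\cdot)$ makes at most $4s_0B^2=484e^{2\ell}\le2^{3\ell+9}$ calls to DRAW$(i-1,\cdot)$ in expectation. By Wald's identity, COUPLE makes at most $2B|\Sigma|K^{3\ell+9}$ look-ups in expectation. Its expected total work is likewise at most $|\Sigma|K^{O(\ell)}$.

*A path from $p$ to $p'$.* By induction, a string returned with positive weight has positive conditional probability. Hence COUPLE never consults a prefix of probability zero, and we may redefine either source at such prefixes. In particular, there is nothing to prove if $P=P'$.

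Otherwise let $\varphi\in(0,\pi/2]$ be the angle between $\sqrt P$ and $\sqrt{P'}$, and set

$$\sqrt{P_t}=\frac{\sin((1-t)\varphi)\sqrt P+\sin(t\varphi)\sqrt{P'}}{\sin\varphi}.$$

This curve of unit vectors has speed $\varphi$. Let $v_t(x)$ be the restriction of $\sqrt{P_t}$ to the strings that extend $x$, and put $\sqrt{p_t(y\mid x)}=\|v_t(xy)\|/\|v_t(x)\|$. There are three cases:

- If $x$ has positive probability under both $P$ and $P'$, the denominator is bounded away from zero, so the ratio is Lipschitz.
- If it has positive probability under exactly one, the ratio is constant on $(0,1)$, and we extend it to the endpoints.
- If it has probability zero under both, we use any fixed distribution.

This defines a path of sources. By (ii), the outputs $a$ and $a'$ of DRAW$(h,\cdot)$ at its two ends satisfy

$$E\|a-a'\|^2\le\int_0^1E\|\dot a\|^2\,dt\le\kappa\varphi^2 .$$

*Disagreement.* Let $A=E\sum_y\min(a_y^2,a_y'^2)$. A trial is accepted by both runs, with the same string, with probability $A/B$. It is accepted by at least one run with probability at most $(2-A)/B$. Considering the first trial that either run accepts, the outputs agree with probability at least $A/(2-A)\ge2A-1$. By the Cauchy–Schwarz inequality, they differ with probability at most

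$$2-2A=E\sum_y|a_y^2-a_y'^2|\le\sqrt{E\|a-a'\|^2}\,\sqrt{E\|a+a'\|^2}\le2\sqrt\kappa\,\varphi .$$

Since $\varphi\le\frac{\pi}{2\sqrt2}\|\sqrt P-\sqrt{P'}\|$, the theorem follows. $\Box$

## B Proof of Theorem 1

The bound on $n$ follows from $K<8/\epsilon$. Each look-up of $p_{\hat C}$ examines at most $b+1$ elements, all reached through neighbor lists, so Theorem 2 gives Part 3.

*Part 1.* Put $\Lambda=\beta\epsilon/4=\ln(2K(b+1)/\delta)\ge1$. At most $(b+1)^K$ elements lie within $K$ steps of $\mathrm{PE}_1$. Also $n\epsilon^2/128\ge K\Lambda^2\ge K\Lambda$. By Hoeffding's inequality, all these elements satisfy $|\hat C-C|\le\epsilon/16$, except with probability $2(b+1)^Ke^{-K\Lambda}\le\delta/2$.

Given the sample, the climb is distributed according to $p_{\hat C}$. By Equation 1, a given decision moves to a neighbor with empirical gain at most $\epsilon/4$ with probability at most $be^{-\Lambda}$. It stops while some neighbor has empirical gain above $3\epsilon/4$ with probability at most $e^{-\Lambda}$. The probability that either event ever occurs is at most $K(b+1)e^{-\Lambda}=\delta/2$.

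Suppose none of these failures occurs. Each move raises $\hat C\in[0,1]$ by more than $\epsilon/4$, so there are fewer than $K$ moves and the climb ends with a stop. Each move raises $C$ by more than $\epsilon/8$. No neighbor of the last element improves $C$ by more than $7\epsilon/8$. So the climb is successful.

*Part 2.* We compare each run with COUPLE$(p_C)$, which does not depend on the sample. If $r_i\propto e^{f_i}$ and $r'_i\propto e^{f_i+\beta\zeta_i}$, then

$$\mathrm{KL}(r\|r')=\ln\sum_ir_ie^{\beta\zeta_i}-\beta\sum_ir_i\zeta_i .$$

Suppose $r$ is fixed and each $\zeta_i$ is the error $\hat C-C$ at a fixed element. Then $E\zeta_i=0$, and Hoeffding's lemma gives $Ee^{\beta\zeta_i}\le e^{\beta^2/(8n)}$. By Jensen's inequality,

$$E\,\mathrm{KL}(r\|r')\le\frac{\beta^2}{8n}. \tag{6}$$

The chain rule writes $\mathrm{KL}(P_C\|P_{\hat C})$ as a sum of $K$ conditional divergences. Their prefixes are drawn from $P_C$, independently of the sample, so Equation 6 bounds each of them. Therefore

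$$E\big\|\sqrt{P_C}-\sqrt{P_{\hat C}}\big\|^2\le E\,\mathrm{KL}(P_C\|P_{\hat C})\le\frac{K\beta^2}{8n}\le\frac{\rho^2}{64\kappa}.$$

The sample is independent of the seed. By Theorem 2 and Jensen's inequality, a run differs from COUPLE$(p_C)$ with probability at most $3\rho/8$. Two runs thus differ with probability less than $\rho$. $\Box$

## C Proof of Theorem 3

The instances force the algorithm to make many two-way choices. Hiding a path from a local searcher is a standard device [Ald83]. The last step of the proof is a surface-area argument in the spirit of [KORW08, HIK+24].

Let $d=0$ for Part 1, and $d=\lceil\log_2N\rceil+12$ for Part 2. Put

$$\Gamma=2\epsilon(d+2)\le\tfrac13,\qquad k=\Big\lfloor\frac1{3\Gamma}\Big\rfloor\ge\frac1{6\Gamma},\qquad H_j=\tfrac13+j\Gamma .$$

*The elements.* For each stage $j=1,\dots,k$, choose two independent uniform *keys* $w_{j,+1},w_{j,-1}\in\{0,1\}^d$. There is a *hub* $[z]$ for each sign string $z$ of length $0\le j\le k$. The empty hub is $\mathrm{PE}_1$, and hubs of length $k$ are *final*. There is also a *passage element* $[z;w]$ for each $z$ of length $1\le j\le k$ and each bit string $w$ with $|w|\le d$. The neighbors are as follows.

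- A final hub has none. Any other hub $[z]$ has the neighbors $[z,+1;\emptyset]$ and $[z,-1;\emptyset]$.
- A passage element $[z;w]$ with $|z|=j$ has the preceding hub $[z_1,\dots,z_{j-1}]$ as a neighbor. It also has $[z;w0]$ and $[z;w1]$ if $|w|<d$, and it has $[z]$ if $w=w_{j,z_j}$.

*The distributions.* Fix $\theta\in[-1,1]^k$. A problem is a table of independent bits, and each element's score is one of these bits. All hubs of length $j$ share a bit with mean $H_j$. All passage elements with the same triple $(j,z_j,w)$ share a bit. Its mean is the *baseline* $H_{j-1}-2\epsilon$, unless $w$ is a prefix of $w_{j,z_j}$. In that case its mean is

$$H_{j-1}+\max\big\{-2\epsilon,\ \ 2\epsilon(|w|+1)-\Gamma\max(0,-z_j\theta_j)\big\}.$$

All means lie in $[1/4,2/3]$.

Only final hubs are $\epsilon$-local optima. Any other hub gains $2\epsilon$ by entering a side with $z_j\theta_j\ge0$. A passage element at the baseline gains $2\epsilon$ by returning to the preceding hub. One above the baseline gains at least $2\epsilon$ by advancing along its key, or by moving to the next hub.

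Let $X\in\{\pm1\}^k$ be the label of the final hub at which the algorithm ends, or the all-ones string if it ends elsewhere. We claim that, over the keys, the seed and the sample,

$$\Pr[X_j\ne\theta_j]\le\tfrac1{16}\qquad\text{whenever }\theta_j=\pm1. \tag{7}$$

For such $\theta$, every passage element of stage $j$ on the side $z_j=-\theta_j$ is at the baseline. In Part 1, a successful climb cannot enter that side, which proves Equation 7.

In Part 2, the distribution of the sample does not depend on that side's key. To end at a final hub with $z_j=-\theta_j$, the algorithm must first examine an element on that side whose string $w$ equals the key. Until then, its run coincides with a run in which that side's edges to the next hubs have been deleted, and that run is independent of the key. So the first $64N$ examinations find the key with probability at most $64N2^{-d}\le1/64$. By Markov's inequality, there are more than $64N$ examinations with probability at most $1/64$. Adding $\delta\le1/32$ proves Equation 7.

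*Output probabilities change slowly.* Let $\omega$ consist of the seed and the keys, and put $\pi_z(\theta)=\Pr[X=z\mid\omega,\theta]$. This is a polynomial in the bit means, and so is Lipschitz in $\theta$.

For almost every $\theta$, let $S$ be the gradient in $\theta$ of the log-likelihood of the $n$ samples. Each bit depends on at most one coordinate of $\theta$, so the coordinates of $S$ are independent, with mean zero. Locally, at most $d+1$ bits depend on $\theta_j$. Each has variance at least $3/16$ and a mean with slope at most $\Gamma$ in absolute value. Hence each coordinate of $S$ has variance at most

$$J=\tfrac{16}{3}\,n(d+1)\Gamma^2 .$$

Since $\nabla\pi_z=\mathrm{Cov}(\mathbf 1\{X=z\},S)$, the Cauchy–Schwarz inequality gives $\|\nabla\pi_z\|\le\sqrt J/2$.

*The divergence argument.* Let $\psi$ equal $0$ up to $1/2$, rise linearly to $1$ at $3/4$, and then stay at $1$. For each $\omega$, define the Lipschitz vector field

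$$F(\theta)=\sum_{z\in\{\pm1\}^k}\psi(\pi_z(\theta))\,z .$$

At most one term is nonzero at any $\theta$. Let $D$ be the event that $\max_z\pi_z(\theta)<3/4$. On $D$, two runs disagree with conditional probability $1-\sum_z\pi_z^2>1/4$. Replicability therefore gives $\Pr_\omega[D]\le4\rho$ for every $\theta$.

The gradient of $\psi(\pi_z)$ vanishes almost everywhere outside the set where $1/2<\pi_z<3/4$. On that set $D$ holds, and the gradient has norm at most $2\sqrt J$. As $\|z\|=\sqrt k$, we have $\operatorname{div}F\le2\sqrt{kJ}\,\mathbf 1_D$ almost everywhere. For $\theta$ uniform on the cube, this gives

$$E[\operatorname{div}F]\le8\rho\sqrt{kJ}. \tag{8}$$

Now fix a $\theta$ with $\theta_j=\pm1$. Let $D'$ be the event that $\Pr[X_j\ne\theta_j\mid\omega,\theta]>1/2$. By Equation 7, $\Pr_\omega[D']\le1/8$. Outside $D'$, any $z$ with $\pi_z>1/2$ has $z_j=\theta_j$. It follows that $\theta_jF_j\ge1-\mathbf 1_D-2\cdot\mathbf 1_{D'}$, and so

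$$E_\omega[\theta_jF_j]\ge1-4\rho-\tfrac14\ge\tfrac12 .$$

Averaging $\partial F_j/\partial\theta_j$ over $\theta_j\in[-1,1]$ gives half the difference between the values of $F_j$ on two opposite faces. Hence $E[\partial F_j/\partial\theta_j]\ge1/2$ for each $j$, and $E[\operatorname{div}F]\ge k/2$.

Together with Equation 8, this gives $J\ge k/(256\rho^2)$. Therefore

$$n\ \ge\ \frac{3k}{4096\,\rho^2(d+1)\Gamma^2}\ \ge\ \frac{1}{2^{16}(d+2)^4\,\epsilon^3\rho^2}.$$

Since $d+2=2$ in Part 1 and $d+2\le L$ in Part 2, both bounds follow. $\Box$
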